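# Active Damping of DC Networks with Unknown Constant Power Loads: A Voltage-Only Approach with Constrained Duty Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decentralized controller is proposed for the averaged model of a lossy linear DC network in which every constant power load has a shunt DC-DC converter as a damper. Each converter measures two local voltages and no current, and its duty cycle stays in $[0,1]$. The converter inductors are known, while the network and the loads are only known to lie in a compact set. We assume that the operating point is realizable and that each inductor resistance is smaller than the nominal resistance of its load. For suitable fixed gains, we prove exponential convergence from arbitrary currents and arbitrary positive bus voltages, provided that the converter capacitors start above a polynomially bounded threshold. For small converter leakage this threshold is cubic, and no controller attains a smaller exponent. The bound on the inductor resistance cannot be raised either.

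## 1. Introduction

This paper studies the large-signal stabilization of DC networks that feed constant power loads (CPLs). Such a load draws more current when its voltage falls, which can excite oscillations or drive the voltage to zero in finite time (Emadi et al., 2006).

Most stability results for these networks restrict either the loads or the size of the disturbance. Monshizadeh et al. (2019) obtain ellipsoidal estimates of the region of attraction. Nahata et al. (2020) use passivity under conditions relating the resistive and constant power parts of the loads. The decentralized criterion of Sun et al. (2026) and the voltage-feedback designs of He et al. (2026) rest on small-signal analysis. Cucuzzella et al. (2023) allow pure CPLs and arbitrary positive voltages, but their converters are ideal voltage sources with unconstrained inputs, and their law uses the current and the derivative of the voltage.

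A *shunt damper* (Carmeli et al., 2012; Zhang et al., 2013) is a weaker actuator. It has no energy source of its own, and it applies a voltage of only one sign. For one line and one CPL, Machado et al. (2018) designed an adaptive passivity-based controller for this device and proved local asymptotic stability. They measure the full state, know every parameter except the load power, and let the duty cycle range over $\mathbb R$. Their open problems include the region of attraction, parameter uncertainty, removal of the line-current sensor, and multi-port networks. For the same circuit, Machado et al. (2021) handle unmeasured states and unknown parameters with an adaptive observer, and report experiments. We know of no result for shunt dampers that guarantees convergence from arbitrary network states under the duty-cycle constraint.

Our main contribution, Proposition 8, addresses these four problems together. It assumes a damper at every load, a known compact parameter set, a realizable equilibrium, and $rP<\bar v^2$ at each bus. Here $r$ is the damper's inductor resistance, $P$ the load power and $\bar v$ the voltage set-point. The result has the following features.

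- The controller is decentralized, uses no current measurement, and respects $u\in[0,1]$. The network may be meshed and may contain any number of CPLs.
- The equilibrium is exponentially stable. With fixed gains, its region of attraction contains every state with positive bus voltages and sufficiently charged dampers. To our knowledge this is new even for one line with known parameters.
- Some precharge is necessary for every controller. For small leakage, our threshold has the optimal exponent. If $rP>\bar v^2$, there are networks and initial states for which no controller and no precharge succeed.

Several ingredients are borrowed. The cascade decomposition and the energy coordinate for the damper are those of Machado et al. (2018). Derivative action weighted by $v^{-2}$, analyzed with a Krasovskii-type function, appears in Cucuzzella et al. (2023). We also use a high-gain differentiator (Khalil and Praly, 2014), low-gain integral action (Davison, 1976), and the strategy of showing that a saturation eventually becomes inactive (Teel, 1992). The new step is Lemma 5, which bounds the growth caused by the CPLs while the dampers are saturated.

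Sections 2 and 3 describe the network and the dampers. Section 4 contains the results and their proofs. Section 5 specializes them to the single-line benchmark, and Section 6 concludes.

## 2. Problem Formulation

### 2.1 Description of the open-loop system

Consider $n$ buses. Bus $k$ has voltage $v_k>0$, capacitance $C_k>0$ and a CPL of power $P_k\ge0$. The rest of the network has state $z$ and injects the currents $j$ into the buses:
$$
D\dot z=-Az-Bv+E,\qquad j=B^\top z,\qquad C_k\dot v_k=j_k-\frac{P_k}{v_k}. \tag{1}
$$
The constant vector $E$ represents the sources.

**Assumption A1.** $D=D^\top>0$, $A+A^\top>0$ and $\operatorname{rank}B=n$. The DC conductance matrix $Y:=B^\top A^{-1}B$ has nonpositive off-diagonal entries and nonnegative row sums.

This holds for every network of lossy RL lines in which each bus has a path to a voltage source. In that case $D$ and $A$ are diagonal, $B$ is a reduced incidence matrix, and $Y$ is a grounded Laplacian. The circuit of Machado et al. (2018) has $n=1$, $D=L_1$, $A=r_1$ and $B=1$.

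### 2.2 Control objectives

Given set-points $\bar v_k>0$, we have three objectives.

- **CO1.** Stabilize $v$ at $\bar v$, with an estimate of the region of attraction that covers arbitrarily large network disturbances.
- **CO2.** Keep all duty cycles in $[0,1]$.
- **CO3.** Use only local voltages, and none of the exact values of $(D,A,B,E,C,P)$.

## 3. Augmented Circuit Model

At bus $k$ we connect a converter with inductance $L_k$, series resistance $r_k$, capacitance $\Gamma_k$ and leakage resistance $R_k$, all positive. These are $L_2,r_2,C_2,r_3$ in Machado et al. (2018). Let $i_k$ be its inductor current, $y_k$ its capacitor voltage and $u_k\in[0,1]$ its duty cycle. The averaged model is
$$
\begin{aligned}
D\dot z&=-Az-Bv+E,\\
C_k\dot v_k&=j_k-P_k/v_k-i_k,\\
L_k\,di_k/dt&=v_k-r_ki_k-u_ky_k,\\
\Gamma_k\dot y_k&=-y_k/R_k+u_ki_k,
\end{aligned}\tag{2}
$$
on the state space $\mathcal X:=\{v_k>0,\ y_k>0\text{ for all }k\}$.

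We omit the index $k$ in formulas that concern a single bus. We write $s_+:=\max\{s,0\}$, and $|\cdot|$ for the Euclidean norm. From now on a prime denotes a time derivative.

## 4. Main results

We first determine the equilibria and two obstructions that apply to all controllers. We then define the control law, split the closed loop into a cascade, and study its two parts in turn.

### 4.1 Assignable equilibria

Define
$$
\bar z:=A^{-1}(E-B\bar v),\qquad \bar j:=B^\top\bar z,\qquad \bar i_k:=\bar j_k-\frac{P_k}{\bar v_k},\qquad \bar w_k:=\bar v_k-r_k\bar i_k. \tag{3}
$$

**Proposition 1.** *System (2) has an equilibrium in $\mathcal X$ with $v=\bar v$ and $0<\bar u_k<1$ if and only if*
$$
0<\bar w_k<R_k\bar i_k\quad\text{for all }k. \tag{4}
$$
*It is given by (3), $\bar y_k=\sqrt{R_k\bar w_k\bar i_k}$ and $\bar u_k=\bar w_k/\bar y_k$.*

*Proof.* The first two equations of (2) determine $\bar z$ and $\bar i$. The last two read $\bar u\bar y=\bar w$ and $\bar y=R\bar u\bar i$. They have a positive solution exactly when $\bar w,\bar i>0$, and then $\bar u^2=\bar w/(R\bar i)$. ∎

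We call this equilibrium *realizable*. The information available to the designer is as follows.

**Assumption A2.** The tuple $(D,A,B,E,C,P)$ lies in a known compact set $\Theta$. Every element of $\Theta$ satisfies A1, $C_k>0$, $P_k\ge0$, and
$$
\bar w_k>0,\qquad r_kP_k<\bar v_k^2\qquad\text{for all }k. \tag{5}
$$

### 4.2 Limits imposed by control realizability

The first inequality in (5) is part of (4). The next proposition explains the second one, and shows that stabilization from all of $\mathcal X$ is impossible.

**Proposition 2.**

*(a) Assume A1 and $P_k>0$. Fix the initial values of $z$, $i$ and $v_l$, $l\ne k$. There is $\eta>0$ such that, if $v_k(0)=v_0\le\eta$ and $|y(0)|\le\eta v_0^{-3}$, no measurable duty cycles keep the solution in $\mathcal X$ for all time.*

*(b) Let $n=1$, and take any damper, load and set-point with $rP>\bar v^2$. There are an RL feeder and a bus capacitance satisfying (4), a number $v_*>\bar v$, and initial values of $(z,v,i)$ with the following property. For every $y(0)>0$ and every duty cycle, $v(t)\ge v_*$ as long as the solution stays in $\mathcal X$.*

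*Proof.* (a) Suppose that the solution stays in $\mathcal X$ on $[0,T]$, where $T=C_kv_0^2/P_k$. Below, $c$ is independent of $u$ and of $v_0\le\eta\le1$.

The total stored energy has derivative at most $E^\top z-z^\top Az\le c$. Hence all state variables are bounded on $[0,T]$ by $c(1+\eta v_0^{-3})$, and so are $z'$ and $i'$. For small $\eta$ it follows that
$$
|j_k-i_k|\le c(1+\eta/v_0)\le 2c\eta/v_0\le P_k/(2v_0).
$$
Thus $C_kv_k'\le-P_k/(2v_k)$ whenever $v_k\le v_0$. This gives $v_k^2\le v_0^2-P_kt/C_k$, a contradiction at $t=T$.

(b) Take $D=L_f>0$, $A=r_f$ and $B=1$, and put $F(v):=(E-v)/r_f-P/v-v/r$. Then $F(\bar v)=-\bar w/r$. For large $r_f$ the slope of $F$ at $\bar v$ is positive, so $F(v_*)>F(\bar v)$ for some $v_*>\bar v$. The difference does not depend on $E$. Choose $E$ so that $\bar w$ is positive and small enough to give both (4) and $F(v_*)>0$.

Introduce
$$
s_0=v-v_*,\qquad s_1=\frac{2s_0+v_*}{r}-i,\qquad s_2=z+\frac{2s_0-E+v_*}{r_f},
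$$
and $f:=F(v_*)+P/v_*-P/v$. Then
$$
\begin{aligned}
Cs_0'&=s_1+s_2-(2/r+2/r_f)s_0+f,\\
s_1'&=2s_0'/r+(s_0-rs_1+uy)/L,\\
s_2'&=2s_0'/r_f+(s_0-r_fs_2)/L_f .
\end{aligned}
$$
For large $C$ this linear system has nonnegative off-diagonal coefficients, and the inputs $f$ and $uy\ge0$ enter with nonnegative coefficients. Start at $s=0$. While $f\ge0$ we have $s\ge0$, and therefore $f\ge F(v_*)>0$. By continuity $f$ never vanishes, so $v\ge v_*$ throughout. ∎

### 4.3 Design of a stabilizing control law

By compactness we can choose constants $I_k$ with $\max_\Theta\bar i_k<I_k<\bar v_k/r_k$. At each bus define $e:=v-\bar v$ and
$$
\varphi:=\begin{cases}v-\bar v,& v\ge\bar v,\\ \bar v-\bar v^2/v,& v\le\bar v,\end{cases}
\qquad
\rho:=\frac{d\varphi}{dv}=\max\Big\{1,\frac{\bar v^2}{v^2}\Big\}. \tag{6}
$$
Note that $\varphi\le e$. The controller at each bus has two states, $\hat i$ and $\zeta$:
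$$
\begin{aligned}
L\hat i'&=v-r\hat i-uy,\\
\zeta'&=-\mu\rho\hat p, &\hat p&:=\zeta+\mu\varphi,\\
b&:=\tfrac rL\big(r(\hat i-I)-\varphi\big)_+,&\nu&:=K\rho(\hat p-b)+\delta e,\\
w&:=(v-r\hat i-L\nu)_+,& u&=\min\{1,w/y\}.
\end{aligned}\tag{7}
$$
It is locally Lipschitz and satisfies CO2 and CO3 by construction. The variables $\hat i$ and $\hat p$ estimate $i$ and $v'$, and $\nu$ is the requested slope of the current. The term $b$ raises the voltage when the current is too large for the damper to retain control authority. The integral action $\delta e$ adapts the current to the unknown load.

For a constant $K_0\ge1$ to be determined, the gains satisfy
$$
K\ge K_0,\qquad \mu\ge K_0K,\qquad 0<\delta\le\frac1{K_0K^{3/2}}. \tag{8}
$$

Let $\Sigma$ be the system with state $(z,v,i,\hat i,\zeta)$ obtained by replacing $uy$ with $w$ in (2) and (7). It does not involve $y$, $R$ or $\Gamma$, but it retains the saturation $w\ge0$. Its equilibrium is $(\bar z,\bar v,\bar i,\bar i,0)$. As long as $y>w$ at every bus, the closed loop is the cascade of $\Sigma$ with the equations for $\Upsilon=y^2$,
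$$
\Upsilon'=-\kappa\Upsilon+\frac{2}{\Gamma}wi,\qquad \kappa:=\frac2{R\Gamma}. \tag{9}
$$
We measure the distance to the equilibrium of $\Sigma$ by
$$
\Delta:=|z-\bar z|+|i-\bar i|+|\hat i-\bar i|+|\zeta|+\sum_k\Big(|v_k-\bar v_k|+\Big|\frac1{v_k}-\frac1{\bar v_k}\Big|\Big). \tag{10}
$$

### 4.4 Global stability of the network subsystem

**Proposition 3.** *Under A2 there is $K_0$, depending only on $\Theta$ and $(\bar v_k,L_k,r_k,I_k)$, with the following property. For all gains satisfying (8) there are $M_0,\lambda>0$ such that, for every element of $\Theta$, every solution of $\Sigma$ with positive initial voltages exists for all $t\ge0$ and satisfies*
$$
\Delta(t)\le M_0\exp(-\lambda t)\,\Delta(0). \tag{11}
$$

The proof uses a reduction and three lemmas.

**Removing the current estimation error.** The vector $\tilde i:=i-\hat i$ obeys $\tilde i'=-\Lambda\tilde i$, where $\Lambda=\operatorname{diag}(r_k/L_k)$. Put $H:=B(B^\top B)^{-1}$. The vector $\operatorname{col}(z-H\tilde i,\tilde i)$ obeys the first equation of (2) with $(D,A,B,E)$ replaced by
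$$
\begin{bmatrix}D&0\\0&\sigma\,\mathrm{Id}\end{bmatrix},\quad
\begin{bmatrix}A&AH-DH\Lambda\\0&\sigma\Lambda\end{bmatrix},\quad
\begin{bmatrix}B\\0\end{bmatrix},\quad
\begin{bmatrix}E\\0\end{bmatrix}.
$$
Its output is $j-\tilde i$, so the bus equations hold with $\hat i$ in place of $i$. The matrix $Y$ and the currents $\bar i$ are unchanged. A sufficiently large $\sigma$ makes the new data satisfy A1 on all of $\Theta$. This linear change of coordinates alters $\Delta$ by a bounded factor. In the rest of this subsection we may therefore assume $\hat i=i$.

**Notation.** The letters $c$ and $c_0$ denote large and small positive constants that may change between occurrences. The constants $c_1,c_2,\dots$ are fixed once introduced. All of these are uniform on $\Theta$ and *independent of the gains*. The letter $M$ denotes a constant that may also depend on the gains.

Put $\alpha:=\delta/\sqrt K$. By (8), the numbers $1/K$, $K/\mu$ and $\alpha K^2$ are at most $1/K_0$. We enlarge $K_0$ finitely many times to absorb small terms.

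Let $\xi:=z'$, $p:=v'$, $\varepsilon:=p-\hat p$, $g:=P/v^2$ and $a:=(v-ri)/L$. These are functions of the state, and along solutions
$$
D\xi'=-A\xi-Bp,\qquad Cp'=j'+gp-i',\qquad \hat p'=\mu\rho\varepsilon,\qquad i'=\min\{a,\nu\}. \tag{12}
$$
By (5) there is $\theta<1$ with $rP\le\theta\bar v^2$ on $\Theta$. Using also $\varphi\le e$, we have
$$
g\le\frac{\theta\rho}{r},\qquad a\ge\frac{\bar v-rI}{L}-\frac br\ge-\frac br. \tag{13}
$$
Finally, define
$$
W:=\Big[\xi^\top D\xi+\sum_k\Big(Cp^2+\frac{L}{r^2}b^2+\varepsilon^2+\alpha^2e^2\Big)\Big]^{1/2}. \tag{14}
$$

**Lemma 4.** *At every state, $1/v_k\le c(1+W)$ and $\Delta/M\le W\le M\Delta$.*

*Proof.* The circuit equations give
$$
z-\bar z=-A^{-1}(D\xi+Be),\qquad |j-\bar j+Ye|\le cW,\qquad i=j-P/v-Cp. \tag{15}
$$
For the first claim we may suppose $v_k<\bar v_k$. Since $e_k<0$ and $e_l>-\bar v_l$ for all $l$, the signs of the entries of $Y$ give $(Ye)_k\le c$. Thus $j_k\ge-c(1+W)$. Moreover,
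$$
\frac Lr b\ge r(i-I)-\varphi=\frac{\bar v^2-rP}{v}+r(j-Cp-I)-\bar v .
$$
The first claim follows from $rP\le\theta\bar v^2$.

The functions $\xi,p,b,\varepsilon,e$ are globally Lipschitz in $(z,i,\zeta,v,1/v)$ and vanish at the equilibrium. Hence $W\le M\Delta$.

Conversely, $|e|\le W/\alpha$. The first claim gives $|1/v-1/\bar v|\le cW$ when $W\ge1$, and $|1/v-1/\bar v|=|e|/(v\bar v)\le MW$ when $W\le1$. The other terms of $\Delta$ are bounded using (15) and $\zeta=p-\varepsilon-\mu\varphi$. ∎

From now on we consider a solution other than the equilibrium. Along it, $W$ is positive and continuously differentiable.

The idea of the next lemma is that, up to small errors, a damper saturates only while its bus voltage is rising. The growth that the CPL then causes in $W$ is offset by the decrease of $1/v$.

**Lemma 5.** *There is a function $N$ of the state, continuously differentiable along nonequilibrium solutions, such that*
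$$
\tfrac12W\le N\le c(1+W),\qquad N'\le-c_0W+c\alpha|e|. \tag{16}
$$
*At any state where $\nu_k\le a_k$ for all $k$, we also have*
$$
W'\le-c_0W+c\alpha|e|. \tag{17}
$$

*Proof.* At each bus put
$$
\pi:=\frac{(\nu-a)_+}{K\rho},\qquad d:=\frac{i'-\delta e}{K\rho}+\varepsilon,\qquad J:=\frac{(i')^2}{K\rho}+K\rho\varepsilon^2,
$$
and let $S:=|\xi|^2+\sum_k(b^2+J)$. From $i'=\nu-K\rho\pi$ and (13),
$$
p=b+\pi+d,\qquad K\rho d^2\le3(J+\alpha^2e^2),\qquad 0\le\pi\le cW. \tag{18}
$$

*Derivative of $W$.* We have $\big(Lb^2/(2r^2)\big)'=bi'-\rho bp/r$. Since $j'=B^\top\xi$, the coupling terms in (12) cancel, and
$$
WW'=-\xi^\top A\xi+\alpha^2e^\top p+\sum_k(T+U),
$$
where
$$
T:=gp^2-\frac{\rho bp}{r}-\pi i',\qquad U:=-d\,i'+\frac{\varepsilon(j'+gp-i')}{C}-\mu\rho\varepsilon^2 .
$$
If $\pi>0$, then $i'=a\ge-b/r$. Hence $-\pi i'\le\rho b\pi/r$ in all cases. By (13), $\theta<1$ and Young's inequality,
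$$
T\le g(b+\pi+d)^2-\frac\rho r\,b(b+d)\le-c_0\rho b^2+cg\pi^2+c\rho d^2 .
$$
Substituting the definition of $d$ in $U$, and using Young's inequality and $g\le c\rho$, gives
$$
U\le-\frac{(i')^2}{2K\rho}-(\mu-cK)\rho\varepsilon^2+\alpha^2e^2+\frac cK\big(|\xi|^2+\rho p^2\big).
$$
By (8), the first two terms sum to at most $-J/2$.

Now use (18) to bound $\rho p^2$ and $\rho d^2$, and absorb the resulting multiples of $|\xi|^2/K$, $\rho b^2/K$ and $J/K$. The terms in $\pi$ that remain satisfy
$$
(g+\rho/K)\pi^2\le cW\pi\,\bar v^2/v^2+cW^2/K,
$$
because $\rho\le1+\bar v^2/v^2$. Also $\alpha^2e^\top p\le c\alpha W^2\le cW^2/K$ and $\alpha|e|\le W$. Dividing by $W$ yields
$$
W'\le-c_0\frac SW+c_1\sum_k\frac{\bar v^2}{v^2}\pi+c\alpha|e|+\frac{cW}K. \tag{19}
$$
Furthermore, (18) gives $W^2\le c(S+|\pi|^2+\alpha^2|e|^2)$, so that
$$
W\le c\Big(\frac SW+\sum_k\pi+\alpha|e|\Big). \tag{20}
$$
When $\pi=0$, inequalities (19) and (20) prove (17).

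*Two correction terms.* Define
$$
h:=\frac{\bar v^2}{v}+\frac{i-j}{K}+\frac{\hat p}{\mu},\qquad \ell:=\mathbf 1^\top(B^\top B)^{-1}B^\top D\xi .
$$
Since $i'/K+\rho\varepsilon=\rho d+\delta e/K$,
$$
h'=-\frac{\bar v^2}{v^2}(b+\pi)+\Big(\rho-\frac{\bar v^2}{v^2}\Big)d+\frac{\delta e-j'}{K}
\le-\frac{\bar v^2}{v^2}\pi+|d|+\frac{cW}{\sqrt K}.
$$
By (12) and $b\ge0$,
$$
\ell'\le-\sum_kp+c|\xi|\le-\sum_k\pi+\sum_k|d|+c\sqrt S .
$$
By (18), $|d|\le c(S/W+W)/\sqrt K$.

Set $N:=W+c_1\sum_kh+\gamma\ell$, with $0<\gamma\le1$. The terms $h'$ cancel the sum in (19), leaving
$$
N'\le-c_0\frac SW-\gamma\sum_k\pi+c\gamma\sqrt S+c\alpha|e|+\frac c{\sqrt K}\Big(\frac SW+W\Big).
$$
We have $c\gamma\sqrt S\le c_0S/(2W)+c\gamma^2W$. For $\gamma\le c_0/4$ and large $K$, it follows that
$$
N'\le-\gamma\Big(\frac SW+\sum_k\pi\Big)+c\big(\gamma^2+K^{-1/2}\big)W+c\alpha|e| .
$$
In view of (20), the derivative bound in (16) follows by fixing a small $\gamma$, independent of the gains, and then enlarging $K_0$.

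Finally, $h=(\bar v^2-P/K)/v-Cp/K+\hat p/\mu$, so Lemma 4 gives $-cW/K\le h\le c(1+W)$. Together with $|\ell|\le cW$ and the smallness of $\gamma$, this proves the bounds on $N$. ∎

It remains to control the term $\alpha|e|$. Define
$$
X:=\varphi+\frac{Cp}{K}-\frac{\hat p}{\mu},\qquad \chi:=\max\{0,X_1,\dots,X_n\}.
$$
From (12) and (18),
$$
|X-\varphi|\le\frac{c_2W}{K},\qquad KX'=K\rho(b+\pi)+j'+gp-\delta e. \tag{21}
$$
In particular, $-\bar v_l<e_l\le\chi+cW$ for every $l$.

**Lemma 6.** *There are $c_3,c_4>0$ such that, if $\chi>c_2W/K$ and $KW\le c_3(1+\chi)$, every $k$ with $X_k=\chi$ satisfies*
$$
KX_k'\le c_4W-\delta\chi .
$$

*Proof.* By (21), $\varphi_k>0$. Hence $\rho_k=1$ and $e_k=\varphi_k\ge\chi-cW$. It follows that $e_l-e_k\le cW$ for all $l$, and A1 gives
$$
(Ye)_k=(Y\mathbf 1)_ke_k+\sum_{l\ne k}Y_{kl}(e_l-e_k)\ge-cW .
$$
By (15), at this bus $i-\bar i\le Pe/(v\bar v)+cW\le\theta e/r+cW$. Therefore
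$$
e-r(i-I)\ge r(I-\bar i)+(1-\theta)e-cW\ge c_0(1+\chi)-cW .
$$
For small $c_3$, the right side is at least $c_0(1+\chi)/2$. This gives $b=0$ and
$$
La=\bar v-rI+e-r(i-I)\ge c_0(1+\chi)/2 .
$$
On the other hand, $\nu\le cKW\le cc_3(1+\chi)$. Decreasing $c_3$ gives $\nu\le a$, that is, $\pi=0$. The claim now follows from (21). ∎

*Proof of Proposition 3.* Since $\alpha|e|\le W$, (16) gives $N'\le cN$. By Lemma 4, on bounded time intervals the solution stays in a compact set with positive voltages. It thus exists for all $t\ge0$. We exhibit an exponentially decreasing function in each of three regions.

*Step 1: small $W$.* If $W\le1$, Lemma 4 gives $\rho\le c$. At each bus we then have $|e|\le|\varphi|\le c|e|$ and $\nu\le cKW$. By (13), there is $c_5\le\min\{1,c_3\}$ such that $W\le c_5/K$ implies $\nu_k\le a_k$ for all $k$. In this region consider
$$
V:=\max\{W,\ c_6\alpha\|X\|_\infty\},\qquad W\le V\le cW .
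$$

If $V=W$, then $\alpha|e|\le cW/c_6+cW/K$. Fixing $c_6$ large, we obtain $W'\le-c_0W$ from (17).

If $V=c_6\alpha\|X\|_\infty$, then $c_2W/K\le\|X\|_\infty/2$. At an index with $X_k=\|X\|_\infty$, Lemma 6 applies. At an index with $X_k=-\|X\|_\infty$, we have $e_k\le-c_0\|X\|_\infty$, and (21) gives $KX_k'\ge-cW+c_0\delta\|X\|_\infty$. Since $\alpha=\delta/\sqrt K$, in both cases
$$
K|X_k|'\le(c\alpha-c_0\delta)\|X\|_\infty\le-\tfrac12c_0\delta\|X\|_\infty .
$$

The upper Dini derivative of $V$ is therefore at most $-c_0(\delta/K)V$ while $W\le c_5/K$. Because $V\ge W$, the set $\{V<c_5/K\}$ is forward invariant. It contains $\{W\le c_7/K\}$ for some $c_7>0$.

*Step 2: large $N$.* Let $\Omega:=\{N\le c_8(1+\alpha|e|)\}$. Choose $c_8$ so large that, by (16), $N\ge c_8(1+\alpha|e|)$ implies $W\ge c_0N$ and $N'\le-c_0N$. The derivative of $c_8\alpha|e|$ has magnitude at most $c\alpha N$. Hence $N-c_8(1+\alpha|e|)$ decreases whenever it is nonnegative. Thus $\Omega$ is forward invariant, and $N$ decreases exponentially outside it.

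*Step 3: the region $\Omega\cap\{W\ge c_7/K\}$.* We have $|e|\le c(1+\chi+W)$. The definition of $\Omega$ and (16) then give
$$
W\le c(1+\alpha\chi),\qquad N'\le-c_9W+c\alpha(1+\chi).
$$
If $\chi\ge c_{10}K$, then $KW\le c(1/c_{10}+\alpha K)\chi$. Fix $c_{10}\ge1$ large enough that Lemma 6 applies in this case. Define the locally Lipschitz function
$$
Z:=N+\frac{c_9K}{2c_4}(\chi-c_{10}K)_+ .
$$
At almost every time with $\chi>c_{10}K$,
$$
Z'\le-\frac{c_9}2W+c\alpha(1+\chi)-\frac{c_9}{2c_4}\alpha\sqrt K\,\chi\le-\frac{c_9}2W .
$$
At almost every time with $\chi\le c_{10}K$,
$$
Z'=N'\le-c_9W+c\alpha K\le-\frac{c_9}{2}W,
$$
since $W\ge c_7/K$ and $\alpha K^2\le1/K_0$. In this region $1\le MW$ and $\chi\le MW$, so $W/2\le N\le Z\le MW$. Hence $Z$ decreases exponentially.

*Conclusion.* Let $t_2$ be the first time at which $W\le c_7/K$. Let $t_1$ be the smaller of $t_2$ and the first time in $\Omega$. On $[0,t_1)$, $[t_1,t_2)$ and $[t_2,\infty)$, the functions $N$, $Z$ and $V$, respectively, decrease exponentially and lie between $W/2$ and $MW$. Concatenating these estimates gives $W(t)\le M\exp(-\lambda t)W(0)$, and Lemma 4 gives (11). ∎

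### 4.5 Stabilization of the complete circuit

We return to the original coordinates and show that a sufficient initial charge keeps $y>w$ for all time. With $\lambda$ from (11), define
$$
G_k:=\bar y_k^2-\bar w_k^2,\qquad \lambda_k:=\min\{\kappa_k,\lambda/2\},\qquad q_k:=\Big(\frac{4}{\lambda R_k\Gamma_k}-1\Big)_+ .
$$
Condition (4) gives $G_k>0$. For a constant $M_1$, let $\beta:=M_1(\Delta+\Delta^6)$. Let $\mathcal A$ be the set of closed-loop states with positive voltages such that
$$
y_k^2>\bar w_k^2+\beta\,(1+\beta/G_k)^{q_k}\qquad\text{for all }k. \tag{22}
$$

**Proposition 7.** *In the setting of Proposition 3, there is $M_1$, independent of the element of $\Theta$ and of the $R_k$, with the following property. If (4) holds and the initial state is in $\mathcal A$, the solution of (9) driven by $\Sigma$, with $\Upsilon_k(0)=y_k(0)^2$, satisfies for all $t\ge0$*
$$
\Upsilon_k>w_k^2,\qquad |\Upsilon_k-\bar y_k^2|\le\big(|y_k(0)^2-\bar y_k^2|+\beta(0)\big)\exp(-\lambda_kt).
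$$

*Proof.* Since $\rho\le c(1+\Delta)^2$, (7) gives $|w-\bar w|\le M(\Delta+\Delta^3)$. Hence $|w^2-\bar w^2|\le M(\Delta+\Delta^6)$.

The inductor equation gives $wi=vi-ri^2-(Li^2/2)'$. Thus $Q:=\Upsilon+Li^2/\Gamma$ satisfies
$$
Q'=-\kappa Q+\frac{2(vi-ri^2)+\kappa Li^2}{\Gamma}.
$$
The forcing term differs from its equilibrium value by at most $M(1+\kappa)(\Delta+\Delta^2)$. Considering separately $\kappa\le\lambda$ and $\kappa>\lambda$, one finds
$$
\int_0^t\exp\big(-\kappa(t-\tau)-\lambda\tau\big)\,d\tau\le\frac{2\exp(-\lambda_kt)}{\max\{\kappa,\lambda\}} .
$$
The ratio $(1+\kappa)/\max\{\kappa,\lambda\}$ is bounded independently of $R$.

Put $s:=\exp(-\lambda_kt)$, so that $\exp(-\kappa t)=s^{1+q}$, and write $\beta$ for $\beta(0)$. By (11) and the bounds above, a large $M_1$ gives
$$
\big|\Upsilon-\bar y^2-s^{1+q}(y(0)^2-\bar y^2)\big|+|w^2-\bar w^2|\le\beta s .
$$
This proves the second claim. It also gives
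$$
\Upsilon-w^2\ge(1-s^{1+q})G+s^{1+q}\big(y(0)^2-\bar w^2\big)-\beta s .
$$
If $s\le G/(\beta+G)$, the first term is at least $(1-s)G\ge\beta s$, and the second is positive. Otherwise $s^q\ge(1+\beta/G)^{-q}$, and the second term exceeds $\beta s$ by (22). In both cases $\Upsilon>w^2$. ∎

Combining Propositions 3 and 7 gives the main result.

**Proposition 8.** *Assume A2, and let the gains satisfy (8) with $K_0$ from Proposition 3. For every element of $\Theta$ that satisfies (4), the closed loop (2), (7) has the following properties.*

1. *The equilibrium of Proposition 1, with $\hat i=\bar i$ and $\zeta=0$, is locally exponentially stable.*
2. *Every solution that starts in $\mathcal A$ exists for all $t\ge0$, keeps all voltages positive, has $0\le u_k<1$, and converges exponentially to this equilibrium. It satisfies (11).*
3. *For arbitrary $z(0),i(0),\hat i(0),\zeta(0)$ and arbitrary positive $v_k(0)$, the initial state lies in $\mathcal A$ once the $y_k(0)$ are large enough. If $R_k\Gamma_k\ge4/\lambda$ for all $k$, it suffices that*
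$$
y_k(0)\ge M_2\big(1+\Delta(0)\big)^3\quad\text{for all }k, \tag{23}
$$
*where $M_2$ is uniform on $\Theta$. If some $P_k>0$, no controller guarantees convergence under a condition of the form (23) with an exponent smaller than $3$.*

*Proof.* Given an initial state in $\mathcal A$, solve $\Sigma$ and (9), and put $y=\sqrt\Upsilon$. Proposition 7 gives $y>w\ge0$. Thus $u=w/y\in[0,1)$, and these functions solve (2), (7). By uniqueness they are the closed-loop solution, which proves item 2.

The set $\mathcal A$ is open, and it contains the equilibrium because $\bar y>\bar w$. Near the equilibrium, $\Delta+|y-\bar y|$ is equivalent to the Euclidean distance, and $\beta\le2M_1\Delta$. Item 1 follows from (11) and Proposition 7.

The right side of (22) does not depend on $y$. When $q_k=0$, (23) with a large $M_2$ implies (22). Finally, let $v_k(0)=v_0\to0$ with the other initial values in (10) fixed. Then $\Delta(0)=O(1/v_0)$, so a smaller exponent would contradict Proposition 2(a). ∎

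A damper with small leakage acquires the required charge on its own in steady state.

**Corollary 9.** *Assume A2 and $\bar i_k>0$ on $\Theta$, and fix gains as in Proposition 8. There is $R_0$ such that, if all $R_k\ge R_0$, every element of $\Theta$ satisfies (4), and its closed-loop equilibrium lies in the region of attraction of every other element. Thus the circuit recovers, with $0\le u_k<1$, from any step change within $\Theta$ of the loads, sources and lines that occurs in steady state.*

*Proof.* By compactness, $\bar w_k$ and $\bar i_k$ are bounded above and away from zero on $\Theta$. For large $R_0$, condition (4) holds and $q_k=0$. After a step, $\Delta(0)$ is bounded independently of the $R_k$, whereas $y_k(0)^2\ge c_0R_0$. Hence (23) holds for large $R_0$. ∎

**Remark 10.** Local exponential stability does not need $r_kP_k<\bar v_k^2$. Near the equilibrium, $b=\pi=0$ and $v\ge\bar v/2$. There $W$ is equivalent to $\Delta$, the term $T$ in Lemma 5 reduces to $gd^2$, and the conclusion of Lemma 6 follows directly from (21). Step 1 and the proof of Proposition 7 then apply locally. Thus, for suitable gains, (7) stabilizes every realizable equilibrium with $P\ge0$ considered by Machado et al. (2018).

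## 5. Numerical example

The benchmark of Machado et al. (2018) has $E=24$ V, line resistance $0.3\ \Omega$, $\bar v=12$ V, $r=5$ mΩ and $R=1$ kΩ. They report that the undamped circuit is unstable above $276.9$ W.

Let $\Theta$ allow $P\in[0,480]$ W, $E\in[22,26]$ V and a line resistance in $[0.2,0.4]\ \Omega$. The line inductance and bus capacitance may range over any compact intervals of positive numbers. Then
$$
rP\le2.4<144=\bar v^2,\qquad \bar i\le70\text{ A}<2400\text{ A}=\bar v/r .
$$
So A2 holds with a wide margin, and we may take $I=100$ A.

For the nominal feeder, (4) reads $P<480-144/(R+r)\approx479.856$ W. A single controller therefore covers the whole realizable range of nonnegative loads, from arbitrary currents and any positive bus voltage, subject to (22).

These are evaluations of the hypotheses, not simulations. We have not computed $K_0$ or $R_0$, and we do not claim that Corollary 9 applies at $R=1$ kΩ.

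## 6. Conclusions and future work

Under A2 and at a realizable equilibrium, shunt dampers that measure only local voltages stabilize an uncertain multi-port DC network with CPLs while respecting the duty-cycle limits. The only restriction on the initial state, beyond positive bus voltages, is a sufficient charge in the dampers. Such a restriction is unavoidable, and for small leakage its exponent is optimal.

The gain conditions (8) are sufficient and probably conservative, whereas the local full-state design of Machado et al. (2018) allows arbitrary positive gains. The following questions remain open.

- Find practical values of the constants, and quantify the effects of measurement noise and of errors in $L_k$ and $r_k$.
- Determine the optimal precharge exponent for large leakage, and settle the borderline case $rP=\bar v^2$.
- Adjust the set-points on line to reduce the surplus power that the dampers dissipate at a fixed $\bar v$.
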